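# A short convergence proof for a relaxed inertial Halpern-type forward-backward splitting algorithm under a corrected step size condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dechboon, Adamu and Kumam stated a strong convergence theorem for a relaxed inertial Halpern-type algorithm. The algorithm seeks a zero of $A+B$, where $A$ is $\alpha$-inverse strongly accretive of order $q$ and $B$ is $m$-accretive on a uniformly convex, $q$-uniformly smooth Banach space. We show that the statement as printed fails on the real line. We then prove it under the additional condition $\limsup_n \kappa_q(\theta_n\lambda_n)^{q-1}<\alpha q$, where $\theta_n$ are the relaxation parameters, $\lambda_n$ the step sizes and $\kappa_q$ the smoothness coefficient. This is weaker than the condition used tacitly in the original argument. The proof rests on one estimate: outside any ball around the limit, all sufficiently late steps, taken without inertia, contract the distance to the limit. Only basic properties of the space and the contraction principle are quoted.

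**Keywords:** accretive operator; forward-backward splitting; Halpern iteration; inertia; strong convergence

**Mathematics Subject Classification:** 47H06, 47H09, 47J25

## 1. Introduction

Let $E$ be a uniformly convex and $q$-uniformly smooth real Banach space with smoothness coefficient $\kappa_q$. Given an $\alpha$-inverse strongly accretive operator $A:E\to E$ of order $q$ and an $m$-accretive operator $B:E\to2^E$, we study the inclusion

$$\text{find } x\in E \text{ with } 0\in Ax+Bx. \tag{1.1}$$

Its solution set $\Omega$ is assumed to be nonempty.

The solutions are the fixed points of the forward-backward map $W_\lambda=(I+\lambda B)^{-1}(I-\lambda A)$, whose use goes back to Lions and Mercier [10] and Passty [14]. A standard way to obtain strong convergence, due to Halpern [7], is to average each step with a fixed anchor $u$. Banach space schemes of this kind were studied by López et al. [11] and Pholasa et al. [15], and with inertia by Cholamjiak and Shehu [4].

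In 2023, Dechboon, Adamu and Kumam [5] combined inertia with relaxation:

$$\begin{cases} y_n=x_n+\alpha_n(x_n-x_{n-1}),\\ v_n=\beta_nu+(1-\beta_n)W_{\lambda_n}y_n,\\ x_{n+1}=(1-\theta_n)x_n+\theta_n\big(\gamma_ny_n+(1-\gamma_n)v_n\big).\end{cases} \tag{1.2}$$

Their main result [5, Theorem 3.1] asserts that $\{x_n\}$ converges strongly to a point of $\Omega$ under the conditions reproduced in Assumption 3.1 and Algorithm 3.1 below. The argument uses a boundedness lemma, a gauge-function inequality for $W_\lambda$ from [11], a lemma of He and Yang on real sequences [8], and Reich's theorem on approximating curves [16].

**Remark 1.1.** The only upper bound on the step sizes in [5] is $\kappa_q\lambda_n^{q-1}<\alpha q$ for each $n$. However, the deduction of $\|Ay_{n_k}-Az\|\to0$ before formula (3.6) of that paper uses the uniform bound

$$\limsup_{n\to\infty}\kappa_q\lambda_n^{q-1}<\alpha q. \tag{1.3}$$

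Without some such bound the assertion is false, as Section 4 shows. We use only the weaker condition

$$\limsup_{n\to\infty}\kappa_q(\theta_n\lambda_n)^{q-1}<\alpha q. \tag{1.4}$$

The most economical earlier approach that we know is through the following theorem of Aoyama and Toyoda [1, Corollary 3.4], which extends work of Saejung [17]. It is stated only for comparison.

**Theorem 1.1.** *Let $C$ be a nonempty closed convex subset of a uniformly convex Banach space with uniformly Gâteaux differentiable norm. Let $\{S_n\}$ be a strongly nonexpansive sequence of self-maps of $C$ that satisfies the NST condition (I) with a nonexpansive self-map of $C$ (see [1] for these terms). If $u,x_1\in C$, $t_n\in(0,1]$, $t_n\to0$ and $\sum t_n=\infty$, then the iterates $x_{n+1}=t_nu+(1-t_n)S_nx_n$ converge strongly to a common fixed point of the $S_n$.*

Its proof takes the limit $z$ from Reich's theorem and then makes two passes. The first runs along indices supplied by Maingé's lemma [12] and shows that $\|x_n-z\|$ converges. The second runs along the whole sequence and ends with Xu's lemma [22]. To apply the theorem to (1.2), one must also verify both hypotheses on $\{S_n\}$ and account for the inertia.

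**Question 1.** *Can the convergence of (1.2) be proved directly, without this chain of auxiliary results?*

This paper contributes the following.

(1) Under the hypotheses of [5] and (1.4), we derive convergence from a single estimate. Let $V_n$ be the $n$th step of (1.2) without inertia, and let $t_n$ be the weight of $u$ in that step. There is $z\in\Omega$ such that, for each $r>0$ and all large $n$,
$$\|V_nx-z\|\le\max\{r,\ (1-t_n/2)\|x-z\|\}\qquad\text{for every }x\in E.$$
Since this holds on the whole space, neither boundedness nor asymptotic regularity of the iterates has to be established. No case distinction, lemma of Maingé or He–Yang type, or gauge function is needed. The required case of Reich's theorem is proved in a few lines.

(2) We give a counterexample to the printed statement. It also shows that, already for $E=\mathbb R$, condition (1.4) cannot be weakened when $\{\lambda_n\}$ converges.

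Section 2 fixes notation and constructs the limit point. Section 3 contains the convergence proof, and Section 4 the counterexample.

## 2. Preliminaries

Throughout, $q>1$ and $E$ is uniformly convex and $q$-uniformly smooth. For $x\in E$, let $j_q(x)$ be the unique functional with $\langle x,j_q(x)\rangle=\|x\|^q$ and $\|j_q(x)\|=\|x\|^{q-1}$. We use three standard facts (see [3, 21]).

- **(P1)** $E$ is reflexive, and $j_q$ is odd and uniformly continuous on bounded sets.
- **(P2)** If $\{a_n\}$ and $\{b_n\}$ are bounded and $\max\{\|a_n\|,\|b_n\|\}-\|\frac{a_n+b_n}{2}\|\to0$, then $a_n-b_n\to0$. This is uniform convexity in sequential form.
- **(P3)** The coefficient $\kappa_q$ is the constant in the inequality
$$\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+\kappa_q\|y\|^q,\qquad x,y\in E. \tag{2.1}$$

An operator $B:E\to2^E$ is *accretive* if $\langle\eta-\zeta,j_q(x-y)\rangle\ge0$ whenever $\eta\in Bx$ and $\zeta\in By$. Pairing with $j_q(x-y)$ then shows that

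$$\|x-y\|\le\|x-y+t(\eta-\zeta)\|,\qquad t\ge0. \tag{2.2}$$

It is *$m$-accretive* if, in addition, $I+\lambda B$ is onto for all $\lambda>0$. In that case $J_\lambda=(I+\lambda B)^{-1}$ is a nonexpansive map of $E$ into $E$, by (2.2). If $T$ is nonexpansive, then $I-T$ is accretive. We write $F(T)$ for the fixed point set of $T$.

A map $A:E\to E$ is *$\alpha$-inverse strongly accretive of order $q$*, where $\alpha>0$, if $\langle Ax-Ay,j_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q$ for all $x,y$. Inserting this in (2.1) gives, for $\lambda>0$,

$$\|(x-y)-\lambda(Ax-Ay)\|^q\le\|x-y\|^q-\lambda(\alpha q-\kappa_q\lambda^{q-1})\|Ax-Ay\|^q. \tag{2.3}$$

Hence $I-\lambda A$ and $W_\lambda=J_\lambda(I-\lambda A)$ are nonexpansive when $\kappa_q\lambda^{q-1}\le\alpha q$. Also

$$p=W_\lambda x\iff x-p\in\lambda(Ax+Bp), \tag{2.4}$$

so $F(W_\lambda)=\Omega$.

**Lemma 2.1.** *Let $T:E\to E$ be nonexpansive with $F(T)\neq\emptyset$, and let $u\in E$. There is $z\in F(T)$ such that*

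$$\limsup_{n\to\infty}\langle u-z,j_q(w_n-z)\rangle\le0 \tag{2.5}$$

*for every bounded sequence $\{w_n\}$ with $w_n-Tw_n\to0$.*

*Proof.* For $k\ge1$, let $z_k$ be the fixed point of the contraction $x\mapsto(u+kTx)/(k+1)$, so that $u-z_k=k(z_k-Tz_k)$. Since $I-T$ is accretive,

$$\langle u-z_k,j_q(w-z_k)\rangle\le k\langle w-Tw,j_q(w-z_k)\rangle,\qquad w\in E. \tag{2.6}$$

For $w=p\in F(T)$ this reads

$$\|z_k-p\|^q\le\langle u-p,j_q(z_k-p)\rangle. \tag{2.7}$$

Thus $\{z_k\}$ is bounded, and $z_k-Tz_k=(u-z_k)/k\to0$.

The function $f(y)=\limsup_k\|z_k-y\|$ is convex, continuous and coercive, so it has a minimizer $z$. Since $T$ is nonexpansive and $z_k-Tz_k\to0$,
$$f(Tz)\le f(z)\le f\big(\tfrac{z+Tz}2\big).$$
Apply (P2) to $z_k-z$ and $z_k-Tz$ along a subsequence realizing the last upper limit. This gives $Tz=z$.

For $0<t<1/q$, inequality (2.1) and inequality (2.7) with $p=z$ yield

$$\|z_k-z-t(u-z)\|^q\le(1-qt)\|z_k-z\|^q+\kappa_qt^q\|u-z\|^q.$$

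Taking upper limits and using the minimality of $z$, we get $qf(z)^q\le\kappa_qt^{q-1}\|u-z\|^q$. Letting $t\to0$ shows that $f(z)=0$, that is, $z_k\to z$.

Finally, (2.6) gives $\limsup_n\langle u-z_k,j_q(w_n-z_k)\rangle\le0$ for each $k$. By (P1), these pairings converge to $\langle u-z,j_q(w_n-z)\rangle$ as $k\to\infty$, uniformly in $n$. This proves (2.5). $\square$

**Remark 2.1.** The content of Lemma 2.1 is known. The convergence of $\{z_k\}$ is due to Reich [16]; for (2.5), see Shioji and Takahashi [18] and [1, Lemma 2.2]. The minimizer of $f$ is Edelstein's asymptotic center [6], and its use in this setting follows Morales [13], as presented in [9]. That proof extracts convergent subsequences and compares their limits. Inserting (2.7) directly into (2.1) makes those steps unnecessary.

## 3. Convergence of the relaxed inertial Halpern-type algorithm

We first list the hypotheses and the algorithm of [5].

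**Assumption 3.1.**

(i) *$E$ is uniformly convex and $q$-uniformly smooth, $A:E\to E$ is $\alpha$-inverse strongly accretive of order $q$, $B:E\to2^E$ is $m$-accretive, and $\Omega=(A+B)^{-1}0\ne\emptyset$.*

(ii) *$\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$.*

(iii) *$\inf_n\lambda_n>0$, and $\kappa_q\lambda_n^{q-1}<\alpha q$ for all $n$.*

(iv) *$\gamma_n\in(0,1)$ and $\gamma_n\to0$.*

(v) *$\theta_n\in(0,1]$ and $\theta_n\le\theta_{n+1}$ for all $n$.*

(vi) *$\varepsilon_n>0$ and $\sum\varepsilon_n<\infty$.*

**Algorithm 3.1.**

**Step 0.** *Fix $u,x_0,x_1\in E$ and $\sigma\in(0,1)$, and put $n=1$.*

**Step 1.** *Pick $\alpha_n\in[0,\sigma]$ with $\alpha_n\|x_n-x_{n-1}\|\le\varepsilon_n$.*

**Step 2.** *Obtain $x_{n+1}$ from (1.2), increase $n$ by one, and return to Step 1.*

In the rest of this section, Assumption 3.1 and (1.4) are in force. Put $T=W_{\lambda_1}$, and let $z\in\Omega$ be given by Lemma 2.1.

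Replace $A$ and $B$ by $x\mapsto A(x+z)-Az$ and $x\mapsto B(x+z)+Az$, and subtract $z$ from $u$ and from the iterates. By (2.4), each $W_\lambda$ becomes $x\mapsto W_\lambda(x+z)-z$, so the hypotheses, the algorithm and (2.5) are preserved. We may therefore assume that

$$z=0,\qquad A0=0,\qquad 0\in B0.$$

Set $s_n=\theta_n(1-\gamma_n)$ and $t_n=s_n\beta_n\in(0,1)$. Then $\inf s_n>0$, $t_n\to0$ and $\sum t_n=\infty$. The step without inertia is

$$V_nx=(1-s_n)x+(s_n-t_n)W_{\lambda_n}x+t_nu.$$

Since $W_{\lambda_n}$ is nonexpansive and fixes $0$, and $\|y_n-x_n\|\le\varepsilon_n$, we have

$$\|V_nx-t_nu\|\le(1-t_n)\|x\|,\qquad x\in E, \tag{3.1}$$

$$\|x_{n+1}-V_nx_n\|=\|\theta_n\gamma_n(y_n-x_n)+(s_n-t_n)(W_{\lambda_n}y_n-W_{\lambda_n}x_n)\|\le\varepsilon_n. \tag{3.2}$$

The first lemma says that a step which hardly reduces the norm ends at an approximate fixed point of $T$.

**Lemma 3.1.** *Let $n$ run through an infinite set of indices, let $\{w_n\}$ be bounded, and put $w_n^+=V_nw_n$. If $\|w_n^+\|\ge\|w_n\|-o(1)$, then $w_n^+-Tw_n^+\to0$.*

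*Proof.* Put $a_n=w_n-\lambda_nAw_n$ and $p_n=J_{\lambda_n}a_n$, so that $a_n=p_n+\lambda_nb_n$ with $b_n\in Bp_n$. By (2.2), the triangle inequality and (2.3),

$$\|p_n\|\le\Big\|\frac{a_n+p_n}2\Big\|\le\|a_n\|\le\|w_n\|. \tag{3.3}$$

As $t_n\to0$, we have $w_n^+=(1-s_n)w_n+s_np_n+o(1)$. The hypothesis and $\inf s_n>0$ therefore force $\|w_n\|-\|p_n\|\to0$. By (3.3) and (P2), $a_n-p_n\to0$. Hence $b_n\to0$ and

$$w_n^+=w_n-\mu_nAw_n+o(1),\qquad\text{where }\mu_n=s_n\lambda_n\le\theta_n\lambda_n.$$

Now (2.3), the hypothesis and boundedness give

$$\mu_n(\alpha q-\kappa_q\mu_n^{q-1})\|Aw_n\|^q\le\|w_n\|^q-\|w_n-\mu_nAw_n\|^q\le o(1).$$

By (1.4) and $\inf\mu_n>0$, it follows that $Aw_n\to0$. Thus $w_n^+-w_n\to0$ and $w_n-p_n=\lambda_n(Aw_n+b_n)\to0$.

Finally, $p_n=J_{\lambda_1}(p_n+\lambda_1b_n)$ and $Tw_n=J_{\lambda_1}(w_n-\lambda_1Aw_n)$, so

$$\|p_n-Tw_n\|\le\|p_n-w_n\|+\lambda_1\|Aw_n+b_n\|\to0.$$

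Therefore $w_n-Tw_n\to0$. Since $T$ is nonexpansive, also $w_n^+-Tw_n^+\to0$. $\square$

The next lemma is the central estimate.

**Lemma 3.2.** *For every $r>0$ there is $N$ such that*

$$\|V_nx\|\le\max\{r,\ (1-t_n/2)\|x\|\}\qquad\text{for all }n\ge N\text{ and all }x\in E.$$

*Proof.* Otherwise, for infinitely many $n$ there is $w_n$ such that $w_n^+=V_nw_n$ satisfies $\|w_n^+\|>r$ and $\|w_n^+\|>(1-t_n/2)\|w_n\|$. By (3.1),

$$(1-t_n/2)\|w_n\|\|w_n^+\|^{q-1}<\langle w_n^+,j_q(w_n^+)\rangle\le t_n\langle u,j_q(w_n^+)\rangle+(1-t_n)\|w_n\|\|w_n^+\|^{q-1}.$$

Hence

$$\tfrac12\|w_n\|\|w_n^+\|^{q-1}<\langle u,j_q(w_n^+)\rangle. \tag{3.4}$$

In particular $\|w_n\|<2\|u\|$. So $\{w_n\}$ and $\{w_n^+\}$ are bounded, and $\|w_n^+\|\ge\|w_n\|-t_n\|u\|$. By Lemmas 3.1 and 2.1, the right side of (3.4) has upper limit at most $0$. But (3.1) gives $\|w_n\|\ge r-t_n\|u\|$, so the left side has lower limit at least $r^q/2$. This is a contradiction. $\square$

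**Theorem 3.1.** *Suppose that Assumption 3.1 and (1.4) hold. Then every sequence $\{x_n\}$ produced by Algorithm 3.1 converges strongly to a point $z\in\Omega$. It is the unique point of $\Omega$ with $\langle u-z,j_q(p-z)\rangle\le0$ for all $p\in\Omega$.*

*Proof.* Normalize $z=0$ as above. Fix $r>0$ and put $d_n=\max\{\|x_n\|-r,0\}$. By Lemma 3.2 and (3.2),

$$d_{n+1}\le(1-t_n/2)d_n+\varepsilon_n,\qquad n\ge N.$$

So for $n\ge m\ge N$,

$$d_{n+1}\le d_m\prod_{k=m}^n(1-t_k/2)+\sum_{k\ge m}\varepsilon_k.$$

The product tends to $0$ because $\sum t_k=\infty$. Letting $n\to\infty$ and then $m\to\infty$ gives $d_n\to0$. Since $r$ was arbitrary, $x_n\to z$.

The inequality for $z$ is (2.5) applied to constant sequences. If $z'\in\Omega$ also satisfies it, adding the two inequalities gives $\|z-z'\|^q\le0$. $\square$

**Corollary 3.1.** *Under Assumption 3.1, the conclusion of Theorem 3.1 holds if (1.3) holds, and in particular for every constant step size. It also holds, with no further condition on the step sizes, if $\sup_n\theta_n<1$.*

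*Proof.* Each of these conditions implies (1.4). $\square$

**Remark 3.1.** Formula (3.15) of [5] relies on $\alpha_n\|x_n-x_{n-1}\|=o(\beta_n)$, which is not among the hypotheses there. The proof above needs only $\sum\varepsilon_n<\infty$.

**Remark 3.2.** The use of (3.3) with uniform convexity is Bruck and Reich's argument that resolvents are strongly nonexpansive [2]. The idea of examining steps at which the distance fails to decrease comes from Maingé [12]; see also [1, 8, 17]. Lemma 3.2 changes that idea in two ways. It measures failure against the factor $1-t_n/2$ rather than $1$, which removes the second pass. It also treats arbitrary points rather than iterates, which removes the boundedness lemma and the selection of indices, and reduces the inertia to the error term (3.2).

## 4. Illustration of the step size condition

Take $E=\mathbb R$, $q=2$, $\kappa_2=1$, $Ax=2x$ and $B=0$. Then $\alpha=\frac12$, $\Omega=\{0\}$ and $W_\lambda x=(1-2\lambda)x$. The upper bound in Assumption 3.1(iii) reads $\lambda_n<1$, and (1.4) reads $\limsup\theta_n\lambda_n<1$. When $\{\lambda_n\}$ converges, (1.4) fails exactly if $\theta_n\to1$ and $\lambda_n\to1$.

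**Proposition 4.1.** *In this setting, let $\{\lambda_n\}$, $\{\gamma_n\}$, $\{\theta_n\}$ and $\{\varepsilon_n\}$ satisfy Assumption 3.1(iii)–(vi), with $\theta_n\to1$ and $\lambda_n\to1$. Then there is $\{\beta_n\}$ satisfying Assumption 3.1(ii) for which Algorithm 3.1, with $u=x_0=x_1=1$ and $\alpha_n=0$, does not converge.*

*Proof.* With $s_n=\theta_n(1-\gamma_n)$, the algorithm is

$$v_n=\beta_n+(1-\beta_n)(1-2\lambda_n)x_n,\qquad x_{n+1}=(1-s_n)x_n+s_nv_n.$$

For any choice of $\{\beta_n\}$, induction gives $|x_n|\le1$ and $|v_n|\le1$. Therefore

$$|x_{n+1}-\beta_n+(1-\beta_n)x_n|\le\delta_n:=2(1-s_n)+2(1-\lambda_n),\qquad\delta_n\to0. \tag{4.1}$$

Choose $h_k\in(0,1)$ with $h_k\to0$, $\sum h_k=\infty$ and $\delta_{2k-1}+\delta_{2k}=o(h_k)$. For instance, take $h_k=\min\{\frac12,\frac1k+\sqrt{\delta_{2k-1}+\delta_{2k}}\}$. Put $\beta_{2k-1}=h_k^2$ and $\beta_{2k}=h_k$. Then Assumption 3.1(ii) holds, and (4.1) gives

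$$x_{2k}=-x_{2k-1}+o(h_k),\qquad x_{2k+1}-x_{2k-1}=h_k\big(1-x_{2k-1}+o(1)\big).$$

Suppose that $\{x_n\}$ converges. By the first relation, its limit is $0$. The second then gives $x_{2k+1}-x_{2k-1}\ge h_k/2$ for large $k$. Since $\sum h_k=\infty$, this contradicts $|x_n|\le1$. $\square$

An explicit counterexample to the printed form of [5, Theorem 3.1] is thus given by

$$\theta_n=\lambda_n=1-\frac1{(n+1)^2},\qquad\gamma_n=\varepsilon_n=\frac1{(n+1)^2},\qquad\beta_{2k-1}=\frac1{(k+1)^2},\qquad\beta_{2k}=\frac1{k+1}.$$

The mechanism is a known one. The scheme degenerates to Halpern's iteration for the reflection $x\mapsto-x$, and the conditions $\beta_n\to0$ and $\sum\beta_n=\infty$ do not suffice for general nonexpansive maps. See [19, 20] for related results and counterexamples.

## 5. Conclusions

The convergence theorem of [5] is false as printed, but it holds once (1.4) is added. This covers all parameters satisfying the bound (1.3) on which the original argument relies. For convergent step sizes, (1.4) cannot be weakened even on the real line; we do not claim that it is necessary for oscillating step sizes. Under (1.4), the proof consists of the construction of the limit point, a one-step contraction estimate, and the summation of the inertial errors.

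## References

1. K. Aoyama, M. Toyoda, Approximation of common fixed points of strongly nonexpansive sequences in a Banach space, 2018, arXiv:1804.10757.
2. R. E. Bruck, S. Reich, Nonexpansive projections and resolvents of accretive operators in Banach spaces, *Houston J. Math.*, **3** (1977), 459–470.
3. C. Chidume, *Geometric properties of Banach spaces and nonlinear iterations*, London: Springer, 2009.
4. P. Cholamjiak, Y. Shehu, Inertial forward-backward splitting method in Banach spaces with application to compressed sensing, *Appl. Math.*, **64** (2019), 409–435.
5. P. Dechboon, A. Adamu, P. Kumam, A generalized Halpern-type forward-backward splitting algorithm for solving variational inclusion problems, *AIMS Math.*, **8** (2023), 11037–11056.
6. M. Edelstein, The construction of an asymptotic center with a fixed-point property, *Bull. Amer. Math. Soc.*, **78** (1972), 206–208.
7. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957–961.
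8. S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, *Abstr. Appl. Anal.*, **2013** (2013), 942315.
9. U. Kohlenbach, A. Sipoş, The finitary content of sunny nonexpansive retractions, 2018, arXiv:1812.04940.
10. P. L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.*, **16** (1979), 964–979.
11. G. López, V. Martín-Márquez, F. Wang, H. K. Xu, Forward-backward splitting methods for accretive operators in Banach spaces, *Abstr. Appl. Anal.*, **2012** (2012), 109236.
12. P. E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.*, **16** (2008), 899–912.
13. C. H. Morales, Strong convergence theorems for pseudo-contractive mappings in Banach space, *Houston J. Math.*, **16** (1990), 549–558.
14. G. B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, *J. Math. Anal. Appl.*, **72** (1979), 383–390.
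15. N. Pholasa, P. Cholamjiak, Y. J. Cho, Modified forward-backward splitting methods for accretive operators in Banach spaces, *J. Nonlinear Sci. Appl.*, **9** (2016), 2766–2778.
16. S. Reich, Strong convergence theorems for resolvents of accretive operators in Banach spaces, *J. Math. Anal. Appl.*, **75** (1980), 287–292.
17. S. Saejung, Halpern's iteration in Banach spaces, *Nonlinear Anal.*, **73** (2010), 3431–3439.
18. N. Shioji, W. Takahashi, Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces, *Proc. Amer. Math. Soc.*, **125** (1997), 3641–3645.
19. T. Suzuki, Reich's problem concerning Halpern's convergence, *Arch. Math.*, **92** (2009), 602–613.
20. S. Wang, A note on strong convergence of a modified Halpern's iteration for nonexpansive mappings, *Fixed Point Theory Appl.*, **2010** (2010), 805326.
21. H. K. Xu, Inequalities in Banach spaces with applications, *Nonlinear Anal.*, **16** (1991), 1127–1138.
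22. H. K. Xu, Iterative algorithms for nonlinear operators, *J. London Math. Soc.*, **66** (2002), 240–256.
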